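\documentclass[tbtags]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand\dist{\operatorname{dist}_G}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\Po{\mathrm{Po}}
\newcommand\cE{\mathcal{E}}
\newcommand\cS{\mathcal{S}}
\newcommand\cP{\mathcal{P}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[The diameter of a random graph coupled with a lattice]{Two-point concentration of the diameter of\\ a random graph coupled with a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random graph $G_{\ZZ^2_N,p_d}$ is obtained from the torus grid $(\ZZ/N\ZZ)^2$ by joining any two vertices at distance $d\ge2$ independently with probability $p_d=c/(Nd)$, where $c>0$ is fixed. Janson, Kozma, Ruszink\'o and Sokolov proved that its diameter is $\Theta(\log N)$ {\em whp}. We show that, {\em whp}, the diameter equals
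\[
\left\lceil \frac{2\log N}{\log\rho}+2\sqrt{\frac{\log N}{\lambda}}-\frac{\log\log N}{2\log\rho}+\Phi\Bigl(\sqrt{\tfrac{\log N}{\lambda}}\Bigr)+o(1)\right\rceil ,
\]
where $\lambda=4c\log2$, $\rho>1$ solves $\rho(\rho-1)^2=\lambda(\rho+1)^2$, and $\Phi$ is a continuous periodic function given by a variational formula. Hence the diameter is concentrated on two consecutive values, and on one value along a set of integers $N$ of density one. We prove the corresponding result in every fixed dimension $m\ge2$, for $p_d=cN^{\alpha-m}d^{-\alpha}$ with fixed $0\le\alpha<m$.
\end{abstract}

\maketitle

\section{Introduction}

The diameter $D(G)$ of a connected graph $G$ is the largest distance between two of its vertices. In a sparse random graph the neighborhoods of a vertex usually grow exponentially, which makes the diameter logarithmic in the number $n$ of vertices. Its precise value is decided by the few vertices whose neighborhoods are slowest to start growing.

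For random graphs without geometry this is well understood. Bollob\'as and Fernandez de la Vega \cite{BF} located the diameter of a random $r$-regular graph, $r\ge3$, within a constant of $\log_{r-1}(n\log n)$. Bollob\'as and Chung \cite{BC} treated a cycle with a random matching. For the supercritical Erd\H os--R\'enyi graph of constant average degree, the leading term of the largest finite distance follows from the work of Fernholz and Ramachandran \cite{FR} and of Bollob\'as, Janson and Riordan \cite{BJR}. Riordan and Wormald \cite{RW} determined it up to an error that is bounded in probability, and observed that it is not concentrated on any bounded number of values.

Lattices with additional random edges became popular through the small world models of Watts and Strogatz \cite{WS} and Newman and Watts \cite{NW}. The order of magnitude of the diameter of such graphs was studied, among others, by Benjamini and Berger \cite{BB}, by Coppersmith, Gamarnik and Sviridenko \cite{CGS}, and by Martel and Nguyen \cite{MN}. Krivelevich, Reichman and Samotij \cite{KRS} showed that $\eps n$ uniformly random edges reduce the diameter of any connected graph to $O(\log n)$.

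Finer results are known for distances between typical points. Barbour and Reinert \cite{BR01,BR06} approximated their distribution in continuous small worlds and on the discrete ring, in terms of the product of two branching process limits. Chatterjee and Durrett \cite{CD} and Barbour and Reinert \cite{BR13} studied, in continuous models, the time needed to cover the whole space from one source. For long-range first-passage percolation on the torus, van der Hofstad and Lodewijks \cite{HL} found the leading terms of the typical distance and of the diameter.

Janson, Kozma, Ruszink\'o and Sokolov \cite{JKRS} introduced the graph $G_{\ZZ^2_N,p_d}$ as a model of neural tissue. They proved that {\em whp} $C_1\log N\le D(G_{\ZZ^2_N,p_d})\le C_2\log N$ for some positive constants \cite[Theorem 1]{JKRS}, and asked for extensions to higher dimensions. To our knowledge, even the leading constant has not been determined before.

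In this paper we work with the following version of their model. Fix an integer $m\ge2$ and real numbers $0\le\alpha<m$ and $c>0$. The graph $G=G_{\ZZ^m_N,p_d}$ has the $n=N^m$ vertices and all the edges of the torus grid $\ZZ_N^m=(\ZZ/N\ZZ)^m$. Let $|x-y|$ be the distance in this grid. Independently for all pairs with $|x-y|=d\ge2$, we add a {\em long edge} $xy$ with probability
\begin{equation}\label{model}
p(x,y)=p_d=cN^{\alpha-m}d^{-\alpha}.
\end{equation}
We put $p_0=p_1=0$. The graph of \cite{JKRS} is the case $m=2$, $\alpha=1$, while $\alpha=0$ gives a Newman--Watts graph. Define $\lambda>0$ and $\rho>1$ by
\begin{equation}\label{lambda}
\lambda=c\int_{[-1/2,1/2]^m}\|x\|_1^{-\alpha}\,dx,
\qquad \rho(\rho-1)^m=\lambda(\rho+1)^m .
\end{equation}

Our main result, Theorem~\ref{main}, determines the diameter up to a term $o(1)$ before rounding. For the graph of \cite{JKRS}, where $\lambda=4c\log2$, it says that for every $\eps>0$, {\em whp},
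\begin{equation}\label{intro1}
\lceil t_N-\eps\rceil\le D(G_{\ZZ^2_N,p_d})\le\lceil t_N+\eps\rceil,
\end{equation}
where
\begin{equation}\label{intro2}
t_N=\frac{2\log N}{\log\rho}+2\sqrt{\frac{\log N}{\lambda}}-\frac{\log\log N}{2\log\rho}+\Phi\left(\sqrt{\frac{\log N}{\lambda}}\right)
\end{equation}
and $\Phi$ is the continuous $1$-periodic function defined in \eqref{Phi}. In particular, two consecutive values carry almost all the probability, in contrast to the Erd\H os--R\'enyi graph.

Informally, the first term of \eqref{intro2} is the typical distance. The second is twice the radius of the largest ball without long edges. The third combines two effects: many long edges leave the boundary of such a ball, and there are many nearly largest balls, some two of which are unusually far apart. The last term gives the exact balance between these effects.

The plan of comparing neighborhoods with a branching process and then joining them follows \cite{BR01,RW}. Here the comparison is needed on events of probability about $1/n$ per vertex, together with the second-order term of a lower tail exponent. We join neighborhoods by the inequalities of Harris and Janson, and this is accurate enough for a weighted second moment argument.

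The paper has the following structure. In Section~\ref{sec2} we count the potential paths between two vertices. Section~\ref{sec3} deals with the branching process and its lower tail. In Section~\ref{sec4} we explore the graph from a few vertices and estimate the probability that they are far apart. The theorem is stated and proved in Section~\ref{sec5}. Two standard tools are recorded in the Appendix.

An event holds {\em whp} if its probability tends to $1$ as $N\to\infty$. Logarithms without a base are natural, $\dist$ is the distance in $G$, and $|x|$ also denotes the $\ell^1$-norm on $\ZZ^m$. Implicit constants may depend on $m,\alpha,c$, but not on the vertices involved, and $N$ is always large. The letter $\delta$ denotes a positive constant that may decrease from line to line. For example, $n^{o(1)}O(n^{-\delta})=O(n^{-\delta})$.

\section{Properties of $G_{\ZZ^m_N,p_d}$}\label{sec2}

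We begin with the expected number of long edges at a vertex.

\begin{claim}\label{deg}
We have $\max_d p_d=O(n^{-\delta})$ and $\lambda_N:=\sum_y p(x,y)=\lambda+O(n^{-\delta})$.
\end{claim}

\begin{proof}
The first assertion holds since $\alpha<m$. The number $\lambda_N$ is a Riemann sum for the integral in \eqref{lambda}, taken over the unit torus, with cells of side $1/N$ centered at the points $y/N$. The cells with $|y|\le\sqrt N$ contribute $O(N^{(\alpha-m)/2})$ both to the sum and to the integral. On any other cell the integrand varies by a factor $1+O(N^{-1/2})$.
\end{proof}

\subsection{Parameters}
Let $\Lambda_r=\{x\in\ZZ^m:|x|=r\}$, let $V(r)=\sum_{i\le r}|\Lambda_i|$, and put $\omega=2^m/m!$, so that $V(r)\sim\omega r^m$. Further, let
\[
S(z)=\sum_{x\in\ZZ^m}z^{|x|}=\Bigl(\frac{1+z}{1-z}\Bigr)^m .
\]
The function $\lambda zS(z)$ increases from $0$ to $\infty$ on $(0,1)$, and the equation for $\rho$ says that it equals $1$ at $z=1/\rho$. Thus $\rho$ is well defined and
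\begin{equation}\label{malthus}
\lambda\sum_{x\in\ZZ^m}\rho^{-|x|-1}=1 .
\end{equation}
We set
\begin{equation}\label{param}
\kappa=\frac{\rho^2(\rho+1)}{\lambda(\rho^2+2m\rho-1)},\qquad
L=\Bigl(\frac{\log n}{\lambda\omega}\Bigr)^{1/m},\qquad
\theta=m\lambda\omega L^{m-1},
\end{equation}
and we use the truncation parameters
\[
k=\lceil(\log n)^{2/3}\rceil,\qquad R=\lfloor\tfrac13\log_\rho n\rfloor .
\]
Since $m\ge2$, we have $\log\log n=o(L)$, $L=o(k)$, $L=O(\theta)$ and $\theta=o(\log n)$. Throughout, $t=t(N)$ is an integer, and we assume and define
\begin{equation}\label{trange}
\log_\rho n\le t\le\log_\rho n+3L,\qquad \tau=\kappa\rho^t/n .
\end{equation}
In particular, $R\le t/3$ and $\kappa\le\tau\le\kappa\rho^{3L}=n^{o(1)}$.

\subsection{Routes}
A {\em route} $\gamma$ from $x$ to $y$ consists of its ends $y_0=x$ and $x_{j+1}=y$ and a sequence of $j\ge1$ ordered pairs of vertices $(x_1,y_1),\dots,(x_j,y_j)$, called {\em jumps}. The pairs $(y_i,x_{i+1})$, $0\le i\le j$, are its {\em legs}. The {\em length} and the {\em weight} of $\gamma$ are, respectively,
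\[
j+\sum_{i=0}^j|x_{i+1}-y_i|\qquad\text{and}\qquad\prod_{i=1}^jp(x_i,y_i).
\]
When we say that jumps are distinct or shared, we ignore their orientation. A route is {\em open} if all its jumps are long edges of $G$. If the jumps are distinct, the probability of this is the weight. For $|x-y|>t$, we have $\dist(x,y)\le t$ if and only if there is an open route from $x$ to $y$ of length at most $t$, and such a route can be chosen with distinct jumps.

Let $g_s(x,y)$ be the total weight of all routes from $x$ to $y$ of length at most $s$, and let $g_s^*=\max_{x,y}g_s(x,y)$.

\begin{lemma}\label{green}
Uniformly in $x,y$ and integers $s\le t$,
\[
g_s(x,y)=\kappa\rho^s/n+O(n^{-\delta}).
\]
In particular, $g_t^*=n^{o(1)}$ and $g^*_{t-R}=O(n^{-\delta})$.
\end{lemma}

\begin{proof}
We may assume $s\ge1$. Let $f(y)=np(0,y)/\lambda_N$. This is a probability density with respect to the uniform probability measure on $\ZZ_N^m$, and we take norms and convolutions with respect to that measure. Choose an integer $j_0\ge2$ such that $q=j_0/(j_0-1)$ satisfies $q\alpha<m$. Then $\|f\|_q=O(1)$ by \eqref{model}, so Young's inequality gives $\|f^{*j_0}\|_\infty=O(1)$.

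Outside $2m+1$ points, $f$ is bounded below by a positive constant. Hence $f*f=\eps+(1-\eps)f_1$ for a constant $\eps\in(0,1)$ and a density $f_1$. Consequently $\|f^{*j}-1\|_1\le2(1-\eps)^{\lfloor j/2\rfloor}$. For $j>j_0$ we use
\[
\|f^{*j}-1\|_\infty\le\|f^{*j_0}\|_\infty\|f^{*(j-j_0)}-1\|_1,
\]
and for $j\le j_0$ we use $\|f^{*j}\|_\infty\le\|f\|_\infty$. With $\zeta=\sqrt{1-\eps}$ this gives
\begin{equation}\label{mix}
\|f^{*j}-1\|_\infty=O\bigl(\zeta^j+n^{1-\delta}\one\{j\le j_0\}\bigr).
\end{equation}

The routes from $x$ to $y$ with $j$ jumps and given leg displacements $z_i=x_{i+1}-y_i$ have total weight $\lambda_N^jf^{*j}(y-x-\sum_i z_i)/n$. As $s<N/2$, we may regard the $z_i$ as elements of $\ZZ^m$. Let $T_{j,s}$ be the number of tuples $(z_0,\dots,z_j)$ with $j+\sum_i|z_i|\le s$. Then $T_{j,s}\le n^{o(1)}$ for $j\le j_0$, and $\lambda_N^j=\lambda^j(1+O(n^{-\delta}))$ for $j\le t$. By \eqref{mix},
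\begin{equation}\label{gsum}
g_s(x,y)=\frac{1+O(n^{-\delta})}{n}\sum_{j\ge1}\lambda^jT_{j,s}
+O\Bigl(\frac1n\sum_{j\ge1}(\zeta\lambda)^jT_{j,s}\Bigr)+O(n^{-\delta}).
\end{equation}
The first sum has the rational generating function
\[
\sum_{s}z^s\sum_{j\ge1}\lambda^jT_{j,s}=\frac{\lambda zS(z)^2}{(1-z)(1-\lambda zS(z))}.
\]
All coefficients of $S$ are positive, so the only pole in $|z|\le1/\rho$ is the simple pole $1/\rho$. At this point $S(z)=\rho/\lambda$ and $z(\lambda zS(z))'=1+2m\rho/(\rho^2-1)$, so the principal part is $\kappa/(1-\rho z)$. Replacing $\lambda$ by $\zeta\lambda$ makes the radius of convergence larger than $1/\rho$. Thus the two sums in \eqref{gsum} are $\kappa\rho^s+O(\rho_1^s)$ and $O(\rho_1^s)$ for some $1<\rho_1<\rho$. Since $\rho^t=n^{1+o(1)}$, the lemma follows.
\end{proof}

\section{Branching process approximation}\label{sec3}

\subsection{Basic concepts}
Consider a branching process started by one individual born at time $0$. Every individual has, independently for each $x\in\ZZ^m$, a $\Po(\lambda)$ number of children of {\em type} $x$, born $|x|+1$ time units after their parent. Let $\sigma(w)$ be the birth time of $w$, and let $W_j$ be the sum of $\rho^{-\sigma(w)}$ over generation $j$. By \eqref{malthus}, this is the usual mean one martingale of the process, cf.\ \cite{Big}. Since $\sigma(w)\ge j$ in generation $j$, we have $\E(W_{j+1}-W_j)^2\le\rho^{-j-1}$. Hence $W_j$ converges in mean square to a limit $W$, with $\E W=1$ and $\E|W-W_j|=O(\rho^{-j/2})$.

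Let $\varphi(s)=\E e^{-sW}$. Conditioning $W_{j+1}$ on the first generation and letting $j\to\infty$, we get
\begin{equation}\label{fix}
\Psi(s):=-\log\varphi(s)=\lambda\sum_{x\in\ZZ^m}\bigl(1-\varphi(s\rho^{-|x|-1})\bigr).
\end{equation}
One obtains $\varphi$ by iterating this equation, starting from $e^{-s}$.

The {\em truncated process} has only the types with $|x|\le R$ and is stopped at generation $k$. Let $\widetilde W_j\le W_j$ be the corresponding sums, and put $Z=\widetilde W_k$. The terms of \eqref{malthus} with $|x|>R$ add up to some $\eps_R=O(n^{-\delta})$, and $\E\widetilde W_j=(1-\eps_R)^j$. Therefore $\E|\widetilde W_{k-1}-W|=O(\rho^{-k/2})$. Moreover,
\[
-\log\E e^{-sZ}=\lambda\sum_{|x|\le R}\bigl(1-\E\exp(-s\rho^{-|x|-1}\widetilde W_{k-1})\bigr),
\]
which differs from \eqref{fix} by at most $s\E|\widetilde W_{k-1}-W|+s\eps_R$. As $L=o(k)$,
\begin{equation}\label{trunc}
-\log\E e^{-sZ}=\Psi(s)+o(1)\qquad\text{uniformly for }0\le s\le\rho^{3L}.
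\end{equation}

The second-order behavior of $\Psi$ is described by the function
\begin{equation}\label{h}
h(s)=-\frac12+\sum_{j\in\ZZ}\bigl(\one\{j<0\}-\varphi(s\rho^j)\bigr),\qquad s>0 .
\end{equation}

\begin{lemma}\label{laplace}
The function $h$ is continuously differentiable, and $h(\rho s)=h(s)+1$. Uniformly for integers $\ell\ge1$ and for $s$ in any compact subset of $(0,\infty)$,
\[
\Psi(s\rho^\ell)=\lambda\omega\bigl(\ell^m+m\ell^{m-1}h(s)\bigr)+O(\ell^{m-2}).
\]
\end{lemma}

\begin{proof}
Since $\E W=1$, we have $1-\varphi(s)\le s$ and $\varphi(1)<1$. Keeping in \eqref{fix} one $x$ of each norm $0,\dots,j-1$ gives $\Psi(\rho^j)\ge\lambda j(1-\varphi(1))$ for $j\ge1$. So the terms of \eqref{h} decay exponentially in $|j|$, locally uniformly in $s$. The same holds for their derivatives, because
\[
\E\bigl[\rho^jWe^{-s\rho^jW}\bigr]\le\min\{\rho^j,(2/s)\varphi(s\rho^j/2)\}.
\]
Thus $h$ is continuously differentiable, and shifting $j$ gives $h(\rho s)=h(s)+1$.

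Substituting $|x|=\ell-1-j$ in \eqref{fix}, we obtain
\[
\Psi(s\rho^\ell)=\lambda V(\ell-1)+\lambda\sum_{j\in\ZZ}|\Lambda_{\ell-1-j}|\bigl(\one\{j<0\}-\varphi(s\rho^j)\bigr).
\]
Now insert \eqref{ball} and \eqref{sphere} from the Appendix. By the exponential decay, the errors add up to $O(\ell^{m-2})$.
\end{proof}

For real $\xi$ and $a$, define
\begin{equation}\label{K}
h_\xi(s)=h(s\rho^\xi)-\xi,\qquad K_\xi(a)=\sup_{s>0}\frac{a+h_\xi(s)}{s}.
\end{equation}
Both are $1$-periodic in $\xi$. By Lemma~\ref{laplace}, $h_\xi(s)-\log_\rho s$ is bounded uniformly in $s$ and $\xi$. Also, $\sup_s(a+\log_\rho s)/s=\rho^a/(e\log\rho)$. It follows that the supremum in \eqref{K} is attained, and that $K_\xi(a)=\Theta(\rho^a)$ uniformly in $a$ and $\xi$. The function $K_0$ is convex and strictly increasing, and $K_\xi(a)=\rho^\xi K_0(a-\xi)$. So $K_\xi(a)$ is jointly continuous. Consequently
\begin{equation}\label{beta}
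\beta^*(\xi)=\max_{a,b\ge0}\frac{a+b}{K_\xi(a)K_\xi(b)}
\end{equation}
is positive, continuous and $1$-periodic.

\subsection{Derivation of the lower tail}
Periodic terms are familiar in the lower tails of Galton--Watson limits, see Biggins and Bingham \cite{BiBi}. We derive the tail that we need by Cram\'er's exponential change of measure. Put $Y=\rho^LZ/\theta$.

\begin{lemma}\label{tail}
Let $N\to\infty$ along a sequence on which $L-\lfloor L\rfloor\to\xi$. For all fixed $s>0$ and $a\in\mathbb R$,
\begin{align}
n\,\E e^{-\theta sY}&=e^{-(h_\xi(s)+o(1))\theta},\label{LT}\\
n\,\PP\bigl(Y\le K_\xi(a)\bigr)&=e^{(a+o(1))\theta}.\label{LD}
\end{align}
\end{lemma}

\begin{proof}
For $\ell=\lfloor L\rfloor$ we have $\lambda\omega\ell^m=\log n-(\xi+o(1))\theta$ and $m\lambda\omega\ell^{m-1}\sim\theta$. So \eqref{LT} follows from \eqref{trunc} and Lemma~\ref{laplace}, applied to $s\rho^{L-\ell}$.

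Let $y=K_\xi(a)$ and let $s$ attain the supremum in \eqref{K}. Then $sy-h_\xi(s)=a$ and $h_\xi'(s)=y$. The upper bound in \eqref{LD} follows from $\PP(Y\le y)\le e^{\theta sy}\E e^{-\theta sY}$.

For the lower bound, let $\widetilde\PP$ have density proportional to $e^{-\theta sY}$ with respect to $\PP$. By \eqref{LT}, for fixed $|u|<s$,
\[
\theta^{-1}\log\widetilde\E e^{\theta uY}\to h_\xi(s)-h_\xi(s-u),
\]
and the limit is $uy+o(u)$ as $u\to0$. Markov's inequality with small $u$ of both signs shows that $\widetilde\PP(|Y-y|\le\eps)\to1$ for every $\eps>0$. Hence
\[
n\,\PP(Y\le y+\eps)\ge(1-o(1))\,e^{\theta s(y-\eps)}\,n\,\E e^{-\theta sY}=e^{(a-s\eps+o(1))\theta}.
\]
Apply this to some $a'<a$ in place of $a$, with $\eps<K_\xi(a)-K_\xi(a')$. Letting $\eps\to0$ and then $a'\to a$ completes the proof.
\end{proof}

We also need a rougher estimate, which covers much smaller values of $Z$. Its first step is the one used in \cite[(2.34)]{BR13}. Let $Z'$ be an independent copy of $Z$. A bar will denote truncation at $1$, so that $\bar Z=\min\{Z,1\}$.

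\begin{lemma}\label{crude}
If $\tau=\rho^{(2+o(1))L}$, then $\E\exp(-\frac12\tau\bar Z\bar Z')\le n^{-2+o(1)}$.
\end{lemma}

\begin{proof}
For integers $1\le i\le3L$, by \eqref{trunc} and Lemma~\ref{laplace},
\[
\PP(\bar Z\le\rho^{-i})\le e\,\E e^{-\rho^iZ}\le\exp\bigl(-\lambda\omega i^m+O(\theta)\bigr).
\]
The final bound is trivially true for $i=0$. Let $\ell=\lfloor\log_\rho(\tau/\log^2n)\rfloor=(2+o(1))L$. The event $\bar Z\bar Z'>\rho^{-\ell}$ contributes at most $\exp(-\frac12\log^2n)$. On its complement, let $i$ be the largest integer in $[0,\ell-1]$ with $\bar Z\le\rho^{-i}$. Then $\bar Z'\le\rho^{-(\ell-1-i)}$. By convexity,
\[
\lambda\omega\bigl(i^m+(\ell-1-i)^m\bigr)\ge2\lambda\omega\bigl((\ell-1)/2\bigr)^m=(2+o(1))\log n .
\]
Summing over $i$ proves the lemma.
\end{proof}

\section{Exploration process on the random graph $G_{\ZZ^m_N,p_d}$}\label{sec4}

\subsection{Comparison with the branching process}
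Fix $r\le4$ vertices $v_1,\dots,v_r$, the {\em roots}, at mutual grid distances greater than $t$. We grow a forest whose members are vertices of $G$, called {\em nodes}. The roots are the nodes of generation $0$, and have $\sigma=0$.

The nodes of generations $0,\dots,k-1$ are processed in order of creation. The {\em sites} of such a node $w$ are the vertices $x$ with $|x-w|\le R$, and we go through them in a fixed order of the differences $x-w$. For each site $x$ we scan all vertices $y$ in a fixed order. If $y$ is within grid distance $4t$ of a node created so far, we skip it. Otherwise we test whether $xy$ is a long edge. If it is, we call it a {\em tree edge}, and $y$ becomes a node: it is a child of $w$ of type $x-w$, and $\sigma(y)=\sigma(w)+|x-w|+1$.

Let $\cE$ be the record of all tests, and let $B$ be the set of all sites. Any two nodes are more than $t>2R$ apart in the grid, and more than $4t$ apart unless both are roots. Thus different nodes have disjoint sets of sites, and no pair is tested twice. Given $\cE$, the untested pairs are independent and have their original probabilities. They include all pairs disjoint from $B$.

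We call $\cE$ {\em tame} if no site produces more than $\log n$ children. In that case the numbers of nodes and of sites are at most $4(k+1)(V(R)\log n)^k=n^{o(1)}$. A {\em stray edge} is a long edge that meets $B$ and is not a tree edge. Let $\cS$ be the event that there is a stray edge. For a root $v$, let $A_v$ be the set of its descendants in generation $k$, and put
\[
Z_v=\sum_{w\in A_v}\rho^{-\sigma(w)} .
\]

Since $Z_v$ depends on the other roots, we also need a version that depends only on $G$ and $v$. Let
\[
M(v)=\sum\prod_{i=1}^k\rho^{-|x_i-y_{i-1}|-1},
\]
where $y_0=v$ and the sum is over all sequences $(x_1,y_1),\dots,(x_k,y_k)$ of distinct long edges, each with an orientation, such that $|x_i-y_{i-1}|\le R$ for all $i$.

As in \cite[Lemma 2.2]{RW}, we compare the probabilities of individual forests.

\begin{lemma}\label{compare}
The following statements hold uniformly in the roots.
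\begin{itemize}
\item[(i)] $\cE$ is tame with probability $1-O(n^{-10})$. If $Z^{(1)},\dots,Z^{(r)}$ are independent copies of $Z$, then, uniformly in functions $F$ with values in $[0,1]$,
\[
\E[F(Z_{v_1},\dots,Z_{v_r});\,\cE\text{ tame}]=(1+o(1))\E F(Z^{(1)},\dots,Z^{(r)})+O(n^{-10}).
\]
\item[(ii)] Given a tame $\cE$, the expected number of stray edges is $O(n^{-\delta})$.
\item[(iii)] For each root $v$ we have $M(v)\ge Z_v$, with equality if $\cS$ does not occur.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that the process has been tame so far and is about to scan from the site $x$. Let $j\le\log n$. Call a set $J$ of $j$ vertices admissible if its elements are more than $4t$ from each other and from the existing nodes. The children produced by $x$ form a given admissible set $J$ with probability
\[
\prod_{y\in J}p(x,y)\prod_{y'}(1-p(x,y')),
\]
where $y'$ runs over all but at most $n^{o(1)}$ vertices. By Claim~\ref{deg}, the second product is $e^{-\lambda}(1+O(n^{-\delta}))$. If the elements of $J$ are chosen one at a time, at most $n^{o(1)}$ vertices are excluded at each step. So the first product, summed over $J$, is $(\lambda+O(n^{-\delta}))^j/j!$. Hence $x$ produces $j$ children with probability $(1+O(n^{-\delta}))e^{-\lambda}\lambda^j/j!$.

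We multiply these estimates over at most $n^{o(1)}$ sites. It follows that every tame sequence of offspring numbers has, up to a factor $1+O(n^{-\delta})$, the same probability as in $r$ independent truncated branching processes. This sequence determines $Z_{v_1},\dots,Z_{v_r}$.

A given vertex has at least $j$ long edges with probability at most $\lambda_N^j/j!$, and $\PP(\Po(\lambda)\ge j)\le\lambda^j/j!$. For $j>\log n$ both bounds are $O(n^{-11})$. The graph has $n$ vertices, and in the branching processes the first offspring number exceeding $\log n$, if there is one, is among the first $n$. So in both models tameness fails with probability $O(n^{-10})$.

(ii) A stray edge is a skipped pair, so it joins a site to a vertex within $4t$ of a node. There are at most $n^{o(1)}$ such pairs, and Claim~\ref{deg} applies.

(iii) Every line of descent from $v$ to $A_v$ gives a term of $M(v)$. Without stray edges, the only long edges at the sites of a node $w$ are those leading to its children and the one that created $w$. As the edges in a term of $M(v)$ are distinct, every term then comes from a line of descent.
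\end{proof}

\subsection{Connection probabilities}
The next two lemmas show that, when $Z_u$ and $Z_v$ are small, the roots $u,v$ are more than $t$ apart in $G$ with conditional probability about $e^{-\tau Z_uZ_v}$.

\begin{lemma}\label{low}
Let $u,v$ be the only roots, with $|u-v|>4t$. Uniformly over tame $\cE$ with $Z_u,Z_v\le1$,
\[
\PP\bigl(\dist(u,v)>t,\ \cS^c\bigm|\cE\bigr)\ge(1-o(1))e^{-\tau Z_uZ_v}.
\]
\end{lemma}

\begin{proof}
Let $B^+$ be the set of all sites and nodes. Each of its points {\em belongs} to the unique node within distance $R$. Call a route {\em free} if its jumps are distinct and disjoint from $B$. We forbid
\begin{itemize}
\item[(a)] stray edges;
\item[(b)] open free routes of length at most $t-R$ with both ends in $B^+$;
\item[(c)] open free routes from $w\in A_u$ to $w'\in A_v$ of length at most $t-\sigma(w)-\sigma(w')$.
\end{itemize}
Each forbidden object requires a nonempty set of untested pairs to be edges, and so has probability $O(n^{-\delta})$. By Lemmas~\ref{green} and~\ref{compare}(ii), these probabilities add up to at most $\tau Z_uZ_v+O(n^{-\delta})$. Since $\tau=n^{o(1)}$, the first inequality in \eqref{HJ} shows that no forbidden object is present with probability at least $(1-o(1))e^{-\tau Z_uZ_v}$.

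Suppose that none is present, but there is an open route $\gamma$ from $u$ to $v$ of length at most $t$ with distinct jumps. By (a), each jump is a tree edge or is disjoint from $B$. Removing the tree edges cuts $\gamma$ into pieces with ends in $B^+$, and each piece is a single leg or a free route. All nodes are more than $4t$ apart, so a single leg cannot join points belonging to different nodes. As $\gamma$ passes from the tree of $u$ to the tree of $v$, some piece is a free route. If two pieces were free routes, one would have length at most $t/2\le t-R$, contrary to (b).

So exactly one piece is free. Since the jumps are distinct, the part of $\gamma$ before this piece is the line of descent from $u$ to some node $w$. Likewise, the part after it is the reversed line of descent from $v$ to some node $w'$. (Here $w=u$ and $w'=v$ are allowed.) The free piece runs from $w$ to $w'$ and has length at most $t-\sigma(w)-\sigma(w')$.

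If the generation of $w$ were less than $k$, the first leg of this piece would be longer than $R$, because the first jump avoids $B$. Moving the starting point $R$ grid steps along that leg would give a route as in (b). Thus $w\in A_u$, and similarly $w'\in A_v$. This contradicts (c).
\end{proof}

\begin{lemma}\label{up}
Let $\cP$ be a set of one or two unordered pairs of distinct roots. Uniformly over tame $\cE$, the conditional probability, given $\cE$ and $\one_{\cS}$, that $\dist(u,v)>t$ for all $\{u,v\}\in\cP$ is at most
\[
(1+o(1))\exp\Bigl(-(1-\rho^{-k/2})\,\tau\sum_{\{u,v\}\in\cP}\bar Z_u\bar Z_v\Bigr).
\]
\end{lemma}

\begin{proof}
For each root $v$ choose $A'_v\subseteq A_v$ with $\bar Z_v\le\sum_{w\in A_v'}\rho^{-\sigma(w)}\le2$. Give each pair in $\cP$ one orientation $(u,v)$. A {\em link} is a route from some $w\in A'_u$ to some $w'\in A'_v$, for such a pair $(u,v)$, of length at most $t-\sigma(w)-\sigma(w')$. If it is open, then $\dist(u,v)\le t$.

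A link with $j$ jumps is {\em good} if $y_1,\dots,y_{j-1}$ are more than $4t$ from each other and from all nodes. Its legs lie within distance $t$ of $w,y_1,\dots,y_{j-1},w'$, respectively. Hence different legs of a good link are more than $2t$ apart, and its jumps are distinct and disjoint from $B$. In particular, given $\cE$, the states of the good links are independent of $\cS$. We shall apply Janson's inequality to them.

First we show that the links from $w$ to $w'$ that are not good have total weight $O(n^{-\delta})$. If some $y_i$ with $1\le i<j$ is within $4t$ of a node, cut the link at $y_i$. This gives two routes, one of which has length at most $t/2\le t-R$. There are at most $n^{o(1)}$ choices for the cutting vertex, so these links have total weight at most $n^{o(1)}g_t^*g^*_{t-R}=O(n^{-\delta})$.

If instead $z=y_l-y_i$ satisfies $|z|\le4t$ for some $1\le i<l<j$, cut out the part from $y_i$ to $y_l$ and translate it to a route from $0$ to $z$. Translate the part after $y_l$ by $-z$ and attach it to the part before $y_i$. This gives a route from $w$ to $w'-z$. The lengths of the two new routes add up to that of the link, their weights multiply to its weight, and together with $i$ they determine it. So these links have total weight at most $2tV(4t)g_t^*g^*_{t-R}=O(n^{-\delta})$.

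By Lemma~\ref{green}, the expected number $\mu$ of open good links therefore satisfies
\begin{equation}\label{mu}
\mu\ge\tau\sum_{\{u,v\}\in\cP}\bar Z_u\bar Z_v-O(n^{-\delta}).
\end{equation}

Next fix a good link $\gamma$ of positive weight, and let $\gamma'\ne\gamma$ be a good link sharing a jump with it. Split the jumps of $\gamma'$ into maximal runs of {\em old} jumps, which occur in $\gamma$, and {\em new} jumps, which do not. The leg of $\gamma'$ between two consecutive old jumps has length at most $t$, so both its ends lie on the same leg of $\gamma$. Hence every old run is a segment of $\gamma$, read forwards or backwards, and there are at most $2t^2$ choices for it.

The link $\gamma'$ has at least one new run. Indeed, the only nodes within distance $t$ of a leg of $\gamma$ are the two ends of $\gamma$, and they are that close only to the first and the last leg, respectively. So a link consisting of one old run would be $\gamma$ or its reversal, and the reversal is not a link.

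Now fix the sequence of old runs, and recall that $\sigma\ge k$ in generation $k$. A new run between two old ones is a route with prescribed ends and length at most $t-2k$. By Lemma~\ref{green}, the total weight of the choices for it is $O(\tau\rho^{-k})$. A new run at the beginning of $\gamma'$ is a route from some $w\in\bigcup_vA_v'$ to a prescribed vertex, of length at most $t-k-\sigma(w)$. The total weight of the choices, including the choice of $w$, is at most
\[
\sum_w\bigl(\tau\rho^{-k-\sigma(w)}+O(n^{-\delta})\bigr)=O(\tau\rho^{-k}).
\]
If $\gamma'$ begins with an old run, then its initial node is determined, since at most one node of generation $k$ lies within $t$ of a given vertex. The end of $\gamma'$ is treated in the same way.

Let $\eta=O(\tau\rho^{-k})$ be a common bound for these weights. Summing over the number $i$ of old runs, we get
\begin{align*}
\sum_{\gamma'}\PP(\gamma'\text{ open}\mid\gamma\text{ open},\,\cE)
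&\le2t^2(2\eta+\eta^2)+\sum_{i\ge2}(2t^2)^i\eta^{i-1}(1+\eta)^2\\
&=O(t^4\tau\rho^{-k}).
\end{align*}
This is at most $\rho^{-k/2}$ for large $N$. Thus $\Delta\le\rho^{-k/2}\mu$ in \eqref{HJ}, and the lemma follows from \eqref{mu}.
\end{proof}

\section{The diameter of $G_{\ZZ^m_N,p_d}$}\label{sec5}

With $\kappa$ from \eqref{param} and $\beta^*$ from \eqref{beta}, define the continuous $1$-periodic function
\begin{equation}\label{Phi}
\Phi(\xi)=\log_\rho\frac{\beta^*(\xi)}{\kappa\,m^{2-1/m}(\lambda\omega)^{1/m}} .
\end{equation}
It depends only on $m$ and $\lambda$.

\begin{theorem}\label{main}
Fix $m\ge2$, $0\le\alpha<m$ and $c>0$. Let $p_d$, $\lambda$ and $\rho$ be given by \eqref{model} and \eqref{lambda}, let $L=\bigl(m!\log(N^m)/(2^m\lambda)\bigr)^{1/m}$, and put
\[
t_N=\frac{m\log N}{\log\rho}+2L-\Bigl(1-\frac1m\Bigr)\frac{\log\log N}{\log\rho}+\Phi(L).
\]
Then, for every $\eps>0$,
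\[
\lim_{N\to\infty}\PP\Bigl(\lceil t_N-\eps\rceil\le D(G_{\ZZ^m_N,p_d})\le\lceil t_N+\eps\rceil\Bigr)=1 .
\]
\end{theorem}

\begin{proof}
We take $t=\lceil t_N-\eps\rceil-1$ for the lower bound and $t=\lceil t_N+\eps\rceil$ for the upper bound. In both cases \eqref{trange} holds and $\tau=\rho^{(2+o(1))L}$. Since
\[
\theta=m^{2-1/m}(\lambda\omega)^{1/m}(\log N)^{1-1/m},
\]
the definition of $t_N$ gives
\begin{equation}\label{taubeta}
\tau=\beta\rho^{2L}/\theta,\qquad\text{where }\beta=\beta^*(L)\rho^{t-t_N}.
\end{equation}
It suffices to show that every sequence of values of $N$ has a subsequence along which the required bound holds {\em whp}. So we may assume that $L-\lfloor L\rfloor\to\xi$ and $\beta\to\beta_\infty\in(0,\infty)$. For fixed $a$, put
\[
z(a)=\theta\rho^{-L}K_\xi(a),\qquad P_a=\PP(Z\le z(a)).
\]
Then $z(a)\to0$, and by \eqref{LD} and \eqref{taubeta},
\begin{equation}\label{scale}
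nP_a=e^{(a+o(1))\theta},\qquad \tau z(a)z(b)=\beta\theta K_\xi(a)K_\xi(b).
\end{equation}

\smallskip
{\em The lower bound.} Here $\beta_\infty<\beta^*(\xi)$. By \eqref{beta} and continuity, there are $a,b>0$ with
\begin{equation}\label{choice}
a+b>\beta_\infty K_\xi(a)K_\xi(b).
\end{equation}
Choose disjoint sets $U,U'$ of $\Theta(n/\log^mn)$ vertices each, such that all points of $U\cup U'$ are more than $4t$ apart in the grid. Since $\log\log n=o(\theta)$,
\[
\nu_1:=|U|P_a=e^{(a+o(1))\theta}\to\infty,\qquad \nu_2:=|U'|P_b=e^{(b+o(1))\theta}\to\infty .
\]
For $u\in U$ and $v\in U'$, let
\[
X_{uv}=e^{\tau M(u)M(v)}\,\one\{M(u)\le z(a),\ M(v)\le z(b),\ \dist(u,v)>t\},
\]
and let $X=\sum_{u,v}X_{uv}$. The exponential factor cancels the conditional probability that $u$ and $v$ are far apart. We have $X_{uv}\le H:=e^{\tau z(a)z(b)}$. By \eqref{scale} and \eqref{choice}, $H=n^{o(1)}$ and $H=o(\nu_1\nu_2)$.

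Explore from the roots $u,v$. Lemma~\ref{low} and Lemma~\ref{compare}(i),(iii) give $\E X_{uv}\ge(1-o(1))P_aP_b$. The additive error $O(n^{-10})$ is negligible here, because $P_a$ and $P_b$ are $n^{-1+o(1)}$. Thus
\begin{equation}\label{first}
\E X\ge(1-o(1))\nu_1\nu_2 .
\end{equation}

For $(u,v)\ne(u',v')$, explore from the three or four distinct vertices among $u,v,u',v'$, and condition on a tame $\cE$. By Lemma~\ref{compare}(iii), the product $X_{uv}X_{u'v'}$ vanishes unless
\[
Z_u,Z_{u'}\le z(a)\quad\text{and}\quad Z_v,Z_{v'}\le z(b).
\]
Assume these inequalities. On $\cS^c$ the values of $M$ and $Z$ at the roots agree. So, by Lemma~\ref{up}, the contribution of $\cS^c$ to $\E[X_{uv}X_{u'v'}\mid\cE]$ is at most
\[
(1+o(1))\exp\bigl(2\rho^{-k/2}\tau z(a)z(b)\bigr)=1+o(1).
\]
The contribution of $\cS$ is $O(H^2n^{-\delta})=o(1)$. Records that are not tame add $O(H^2n^{-10})$ to the unconditional expectation. By Lemma~\ref{compare}(i),
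\[
\E X_{uv}X_{u'v'}\le(1+o(1))P_a^{|\{u,u'\}|}P_b^{|\{v,v'\}|}.
\]
Summing, and using $X_{uv}^2\le HX_{uv}$ and \eqref{first}, we find
\[
\E X^2\le H\,\E X+(1+o(1))(\nu_1^2\nu_2^2+\nu_1^2\nu_2+\nu_1\nu_2^2)\le(1+o(1))(\E X)^2 .
\]
By Chebyshev's inequality, {\em whp} $X>0$, and then $D(G)\ge t+1=\lceil t_N-\eps\rceil$.

\smallskip
{\em The upper bound.} Now $\beta_\infty>\beta^*(\xi)$. Fix $\beta'$ strictly between them. The continuous function $a+b-\beta'K_\xi(a)K_\xi(b)$ is negative on $[0,\infty)^2$, and it tends to $-\infty$ as $(a,b)\to\infty$ in $[-1,\infty)^2$. So there is $\eta\in(0,1)$ such that
\begin{equation}\label{neg}
a+b-\beta'K_\xi(a)K_\xi(b)\le-3\eta\qquad\text{for all }a,b\ge-\eta .
\end{equation}
Let $z_0=z(-\eta)$. Lemma~\ref{compare} with one root and \eqref{scale} give $\PP(M(v)<z_0)=o(1/n)$. Hence {\em whp} $M(v)\ge z_0$ for all $v$. Pairs with $|u-v|\le t$ have $\dist(u,v)\le t$, so it remains to prove that
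\begin{equation}\label{goal}
\PP\bigl(\dist(u,v)>t,\ M(u)\ge z_0,\ M(v)\ge z_0\bigr)=o(n^{-2})
\end{equation}
uniformly for $|u-v|>t$.

Explore from $u$ and $v$. Records that are not tame contribute $O(n^{-10})$ to \eqref{goal}. By Lemmas~\ref{compare}, \ref{up} and~\ref{crude}, tame records together with $\cS$ contribute at most
\[
O(n^{-\delta})\,\E\exp(-\tfrac12\tau\bar Z\bar Z')+O(n^{-10})=o(n^{-2}).
\]
On $\cS^c$ we have $M(u)=Z_u$ and $M(v)=Z_v$. So the remaining contribution is at most
\begin{equation}\label{rest}
(1+o(1))\,\E\bigl[\exp\bigl(-(1-\rho^{-k/2})\tau\bar Z\bar Z'\bigr);\ Z,Z'\ge z_0\bigr]+O(n^{-10}).
\end{equation}
If $Z,Z'\ge z_0$ and one of them exceeds $1$, then $\tau\bar Z\bar Z'\ge\tau z_0=\Theta(\rho^L)$. This is eventually larger than $\log^2n$, so this case contributes $o(n^{-2})$. If $Z,Z'\le1$, then $\tau\bar Z\bar Z'=\beta\theta YY'$, where $Y'=\rho^LZ'/\theta$. Put $y_-=K_\xi(-\eta)$. As $(1-\rho^{-k/2})\beta\ge\beta'$ for large $N$, the quantity \eqref{rest} is $o(n^{-2})$ provided that
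\begin{equation}\label{last}
n^2\,\E\bigl[e^{-\beta'\theta YY'};\ Y,Y'\ge y_-\bigr]\to0 .
\end{equation}

Let $s=\beta'y_-/3$, and fix $y_+>y_-$ with $sy_++2h_\xi(s)>0$. If $Y,Y'\ge y_-$ and $\max\{Y,Y'\}>y_+$, then
\[
\beta'YY'\ge3s\max\{Y,Y'\}\ge s(Y+Y'+y_+).
\]
By \eqref{LT}, this case contributes at most $\exp(-(sy_++2h_\xi(s)+o(1))\theta)=o(1)$ to \eqref{last}. The square $[y_-,y_+]^2$ is covered by finitely many boxes
\[
[K_\xi(a),K_\xi(a+\eta)]\times[K_\xi(b),K_\xi(b+\eta)],\qquad a,b\ge-\eta .
\]
By \eqref{LD} and \eqref{neg}, each box contributes at most
\[
\exp\bigl((a+b+2\eta-\beta'K_\xi(a)K_\xi(b)+o(1))\theta\bigr)\le e^{-(\eta+o(1))\theta}=o(1).
\]
This proves \eqref{last}, and hence \eqref{goal}.
\end{proof}

For $m=2$ and $\alpha=1$, the theorem is \eqref{intro1}--\eqref{intro2}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}, the following hold.
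\begin{itemize}
\item[(i)] {\em Whp}, $D(G_{\ZZ^m_N,p_d})$ is one of the two consecutive integers $\lceil t_N-\frac12\rceil$ and $\lceil t_N+\frac12\rceil$.
\item[(ii)] There is a set of integers of natural density one along which, {\em whp}, $D(G_{\ZZ^m_N,p_d})=\lceil t_N\rceil$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $\eps=\frac12$. For (ii), note that the theorem remains true for some sequence $\eps=\eps_N$ tending to $0$ slowly enough. Call $N$ exceptional if $t_N$ is within $\eps_N$ of an integer. For all other $N$, both bounds in the theorem equal $\lceil t_N\rceil$.

Let $N$ range over $[x,\rho^{1/m}x]$, where $x\to\infty$. Then $m\log_\rho N$ ranges over an interval of length $1$. Meanwhile $t_N-m\log_\rho N$ varies by $o(1)$, since $\Phi$ is uniformly continuous. So only $o(x)$ of these $N$ are exceptional, and the exceptional set has density zero.
\end{proof}

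\section{Discussion and Conclusions}

We have located the diameter of $G_{\ZZ^m_N,p_d}$ on at most two values, for fixed $m\ge2$, $0\le\alpha<m$ and $c>0$. The answer depends on $c$ and $\alpha$ only through $\lambda$, the limiting mean number of long edges at a vertex. Thus, even at this precision, the preference for shorter long edges has no effect: $t_N$ is the same as for the Newman--Watts graph with the same $\lambda$.

The result also applies to the activation process of \cite{JKRS} with threshold one. There a vertex is active at the next step if its closed neighborhood contains an active vertex. The time needed to activate every vertex, maximized over all nonempty initial sets, equals $D(G)$, and so it is given by Theorem~\ref{main}.

Several questions remain. What are the probabilities of the two values when $t_N$ is very close to an integer? Is $\Phi$ nonconstant for all $m$ and $\lambda$? (We have not proved that it is nonconstant for any.) Our proof does not cover $m=1$, where $\theta$ is bounded, or $\alpha\ge m$, where the integral in \eqref{lambda} diverges.

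\section{Appendix}

\subsection{Lattice balls}
Choosing the nonzero coordinates of a point, their signs and their absolute values gives $V(r)=\sum_{i=0}^m2^i\binom mi\binom ri$ for $r\ge0$. This is a polynomial in $r$ whose two leading terms are $\omega r^m+\frac12\omega mr^{m-1}$. Hence, for $\ell\ge1$,
\begin{equation}\label{ball}
V(\ell-1)=\omega\ell^m-\tfrac12\omega m\ell^{m-1}+O(\ell^{m-2}).
\end{equation}
For $r\ge1$, $|\Lambda_r|=V(r)-V(r-1)$ is a polynomial with leading term $\omega mr^{m-1}$. Expanding it at $r=\ell-1-j$ gives, for $j\le\ell-2$,
\begin{equation}\label{sphere}
|\Lambda_{\ell-1-j}|=\omega m\ell^{m-1}+O\bigl((1+|j|)^{m-1}\ell^{m-2}\bigr).
\end{equation}
For $j\ge\ell-1$ the left side is at most $1$ and $\ell\le1+|j|$. So \eqref{sphere} holds for all $j\in\ZZ$.

\subsection{The inequalities of Harris and Janson}
Let a random subset of a finite set contain each element independently, with arbitrary probabilities. Let $(E_i)$ be a finite family of subsets, and let $I_i$ be the event that all elements of $E_i$ are present. Put $\mu=\sum_i\PP(I_i)$ and $\Delta=\sum\PP(I_i\cap I_j)$, where the last sum is over ordered pairs $i\ne j$ with $E_i\cap E_j\ne\emptyset$. Then
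\begin{equation}\label{HJ}
\prod_i\bigl(1-\PP(I_i)\bigr)\le\PP(\text{no }I_i\text{ occurs})\le e^{-\mu+\Delta/2};
\end{equation}
see \cite[Theorem 8.1.1]{AS}.

\end{document}
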